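# A short derivation of the separation bound for random designs in group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noonan and Zhigljavsky gave an explicit non-asymptotic bound for the probability that a random constant-weight design fails to identify the defective items. We prove this bound, including the formula for its coefficients, from the product rule and the union bound, with no auxiliary lemmas. The proof keeps the defective set fixed, so it applies to every prior distribution. For the binary model with defective sets of unrestricted size, we also show that two terms of the inner sum suffice, and we compute the failure probability exactly.

## 1 Introduction

Let $\mathcal A=\{a_1,\ldots,a_n\}$ be a set of items, of which an unknown subset $T$ is *defective*. We try to find $T$ by testing groups $X_1,\ldots,X_N\subseteq\mathcal A$, which together form a *design* $D_N$. We work in the setting of Noonan and Zhigljavsky [8]:

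(i) the set $T$ is random, and its size belongs to a prescribed set;

(ii) the groups are drawn independently and, in the principal case, contain $s$ items each;

(iii) for a fixed positive integer $h$, testing $X$ returns
$$f_h(X,T)=\min\{h,|X\cap T|\},\tag{1.1}$$
so that $h=1$ gives the *binary* model and $h\ge n$ the *additive* model;

(iv) the quantity of interest is the probability $\gamma$ that the results do not determine $T$.

Group testing goes back to Dorfman [5] and is surveyed in [3]. The main theorem of [8] is an explicit upper bound $\gamma^*$ for $\gamma$. It is Theorem 4 there, with coefficients supplied by Theorem 3, and it generalizes a result of Zhigljavsky [9]. Its proof, the simplest earlier one known to us, uses an enumeration of unordered pairs of defective sets from [10] and the balanced design sets of [9].

We instead fix $T$ and classify its competitors by their overlap with it. This is a standard device: it is used by Atia and Saligrama [4] for the binary model and by Gebhard et al. [6] for the additive model. Our supplementary result on the binary model uses items whose status can be changed without affecting any test. These are the masked and intruding items of [2], called totally disguised in [1]. Related exact probabilities for unresolved items in random designs were computed by Hwang and Liu [7].

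Our contribution is as follows:

(a) we prove Theorems 3 and 4 of [8] together, in three short steps and without the pair enumeration or the notion of balance;

(b) we drop the assumption that the prior is exchangeable;

(c) we obtain the additive and binary formulas without summation identities;

(d) for the binary model, we give a smaller bound with fewer terms.

Section 2 fixes the notation. Section 3 contains the main proof, a comparison with [8] and extensions. Section 4 treats the binary model, with one proof deferred to Appendix A. The main proof is complete in Section 3.1.

## 2 Random designs and the probability of separation

### 2.1 Problem statement

Write $\mathcal P_n^k$ for the family of $k$-element subsets of $\mathcal A$. For a non-empty $B\subseteq\{0,\ldots,n\}$, the *target set* is $\mathcal T=\bigcup_{m\in B}\mathcal P_n^m$. The choice $B=\{0,\ldots,d\}$ gives the target set denoted by $\mathcal P_n^{\le d}$.

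A group $X$ *separates* two targets $T,T'$ if $f_h(X,T)\ne f_h(X,T')$. A design separates $T$ if each $T'\in\mathcal T\setminus\{T\}$ is separated from $T$ by one of its groups.

Let $X_1,\ldots,X_N$ be independent with common distribution $\mathbb R$. For a fixed $T$, let $\gamma(T)$ be the probability that $D_N$ does not separate $T$. If $T$ has distribution $\mathbb Q$ and is independent of the design, then $\gamma=\mathrm E_{\mathbb Q}\,\gamma(T)$.

### 2.2 The coefficients in the bound

We set $\binom ak=0$ unless $0\le k\le a$. The following expressions are those of [8], with some arguments suppressed. Here they are only definitions. For $0\le p\le m\le l\le n$ with $p<l$, put
$$R(u,v,r)=\binom pr\binom{l-p}u\binom{m-p}v\binom{n-l-m+p}{s-r-u-v}\tag{2.1}$$
and, with $w=\max\{0,h-r\}$,
$$K(l,m,p)=\sum_{r=0}^p\left[\sum_{u=0}^{m-p}R(u,u,r)+\sum_{u=w}^{l-p}\sum_{v=u+1}^{m-p}R(u,v,r)+\sum_{v=w}^{m-p}\sum_{u=v+1}^{l-p}R(u,v,r)\right].\tag{2.2}$$
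For $0\le p\le\min\{b,m\}$, put $q_{b,m,p}=0$ if $p=m=b$, and otherwise
$$q_{b,m,p}=K(\max\{b,m\},\min\{b,m\},p)\Big/\binom ns .\tag{2.3}$$

The value $q_{b,b,b}=0$ is also the one used in [8]. It excludes the comparison of $T$ with itself, and must be stipulated because (2.2) equals $\binom ns$ at $l=m=p$.

## 3 An upper bound for $\gamma$ in the general problem

### 3.1 General test function and constant-weight designs

**Theorem 1.** *Let the test function be (1.1), let $N\ge1$ and $0\le s\le n$, and let $\mathbb R$ be uniform on $\mathcal P_n^s$. Put*
$$S_b=\sum_{m\in B}\ \sum_{p=0}^{\min\{b,m\}}\binom bp\binom{n-b}{m-p}\,q_{b,m,p}^N .\tag{3.1}$$
*Then $\gamma(T)\le S_{|T|}$ for every $T\in\mathcal T$. Consequently, for every distribution $\mathbb Q$ on $\mathcal T$,*
$$\gamma\le\gamma^*=\sum_{b\in B}\mathrm{Pr}_{\mathbb Q}\{|T|=b\}\,\min\{1,S_b\}.\tag{3.2}$$

**Proof.** Fix a target $T$ with $|T|=b$.

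*Step 1: the competitors.* A set $T'$ with $|T'|=m$ and $|T\cap T'|=p$ consists of $p$ items from $T$ and $m-p$ items from outside $T$. There are $\binom bp\binom{n-b}{m-p}$ such sets.

*Step 2: one test.* We claim that a random group fails to separate $T$ from such a set $T'\ne T$ with probability $q_{b,m,p}$. The claim is symmetric in the two sets, so assume $m\le b$ and put $l=b$. By the product rule, (2.1) counts the groups of size $s$ having $r$ items in $T\cap T'$, $u$ items in $T\setminus T'$ and $v$ items in $T'\setminus T$. Such a group returns $\min\{h,r+u\}$ for $T$ and $\min\{h,r+v\}$ for $T'$. These agree exactly when $u=v$ or both $r+u$ and $r+v$ are at least $h$, that is, when
$$u=v,\qquad w\le u<v\qquad\text{or}\qquad w\le v<u .$$
These are the three ranges of summation in (2.2), which proves the claim.

*Step 3: the union bound.* By independence, all $N$ groups fail to separate $T$ from $T'$ with probability $q_{b,m,p}^N$. Summing over $T'\in\mathcal T\setminus\{T\}$ with Step 1 gives $\gamma(T)\le S_b$. Since also $\gamma(T)\le1$, averaging over $T$ gives (3.2). $\square$

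**Remark 1.** Cancelling factorials gives
$$\binom bp\binom{n-b}{m-p}=\binom{n}{p\;\;\,m-p\;\;\,b-p\;\;\,n-b-m+p}\Big/\binom nb ,$$
where both sides vanish if $b+m-p>n$. Thus (3.2) is, term by term, Theorem 4 of [8] when $B=\{0,\ldots,d\}$, and Corollary 1 of [8] when $B=\{d\}$. Step 2 shows that $K(l,m,p)$ is the number of non-separating groups, called the *Rényi coefficient*. This is Theorem 3 of [8].

### 3.2 Comparison with the earlier derivation

Both proofs use the union bound and the product (2.1). These are built into the statement, since $S_b$ is exactly the expected number of competitors not separated from $T$. The following parts of the derivation in [8] are no longer needed.

(a) *Unordered pairs.* Lemma 2 of [8], quoted from [10], counts unordered pairs of targets, with an extra factor $\frac12$ for equal sizes. The union bound is therefore split into three sums, over smaller, equally large and larger competitors. Each is converted back to a count per target, the middle one with a factor $2$, and the three are recombined. Step 1 replaces all of this.

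(b) *Balanced design sets.* Lemma 3 of [8], quoted from [9], states that $\mathcal P_n^s$ is balanced. This is invoked to show that the coefficients and the conditional failure probability do not depend on the particular targets. We never compare failure probabilities of different targets. Each is bounded separately, which is also why $\mathbb Q$ may be arbitrary.

(c) *A second classification of the groups.* In [8], groups are first sorted into three families according to $|X\cap T|$ and $|X\cap T'|$, and each family is then re-indexed by $(u,v,r)$. Step 2 uses $(u,v,r)$ from the start.

(d) *Summation identities.* In [8], the additive and binary coefficients are extracted from (2.2) by Vandermonde's convolution. The binary case also needs a rearrangement of five multiple sums and an identity from [9]. Below, each takes two sentences.

### 3.3 Additive model

**Corollary 1** (Lemma 4 of [8]). *If $h\ge n$, then Theorem 1 holds with*
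$$K(l,m,p)=\sum_{u=0}^{m-p}\binom{l-p}u\binom{m-p}u\binom{n-l-m+2p}{s-2u}.$$

**Proof.** A group fails to separate $T$ and $T'$ exactly when it takes the same number $u$ of items from $T\setminus T'$ and from $T'\setminus T$. Its other $s-2u$ items are chosen freely among the remaining $n-l-m+2p$. $\square$

### 3.4 Extensions to lies and to other randomization schemes

Suppose that up to $L$ results may be wrong. Then $T$ can be confused with $T'$ only if at most $2L$ groups separate them. If $q(T,T')$ is the probability that one group fails to separate them, the number of separating groups has distribution $\mathrm{Bin}(N,1-q(T,T'))$. Hence the probability that $T$ can be confused with some other target is at most
$$\sum_{T'\ne T}\Phi\big(q(T,T')\big),\qquad \Phi(q)=\sum_{k=0}^{\min\{2L,N\}}\binom Nk(1-q)^kq^{N-k}.\tag{3.3}$$

This argument, which is the one in [8], applies to any test function, finite target set and distribution $\mathbb R$. Averaging over $T$ gives Theorem 2 of [8], and for $L=0$ its Theorem 1. In our setting, Steps 1 and 2 turn (3.3) into (3.1), with $q^N$ replaced by $\Phi(q)$ and the term $p=m=b$ omitted.

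Next, suppose that the size of a group is random and that the group is uniform given its size. Bernoulli designs are an example. Conditioning on the size in Step 2 shows that Theorem 1 and its version with lies remain valid when $q_{b,m,p}$ is replaced by its average over $s$.

## 4 The binary model

### 4.1 The coefficients

Let $h=1$ and $\theta_k=\binom{n-k}s\big/\binom ns$. For $0\le k\le n$, this is the probability that a uniform group of size $s$ avoids $k$ given items.

**Corollary 2** (Theorem 5 of [8]). *Unless $p=m=b$,*
$$q_{b,m,p}=1-\theta_b-\theta_m+2\theta_{b+m-p}.$$

**Proof.** Let $I$ and $I'$ be the indicators that $X$ avoids $T$ and $T'$ respectively, so that $II'$ indicates that $X$ avoids $T\cup T'$. The indicator of separation is $I+I'-2II'$, and we take expectations. $\square$

For a Bernoulli design with inclusion probability $\kappa$, the same proof applies with $\theta_k=(1-\kappa)^k$.

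### 4.2 Reduction to two terms

When $|T|<d$, only the $n$ competitors that differ from $T$ in a single item matter. If $d=n$, as when items are defective independently, this holds for every target.

**Theorem 2.** *Let $h=1$, $\mathcal T=\mathcal P_n^{\le d}$, and let $\mathbb R$ be uniform on $\mathcal P_n^s$. Let $|T|=b$, where $b<d$ or $d=n$. Then*
$$\gamma(T)\le b\,(1-\theta_{b-1}+\theta_b)^N+(n-b)(1-\theta_b+\theta_{b+1})^N\le S_b .\tag{4.1}$$
*Moreover,*
$$1-\gamma(T)=\sum_{i=0}^b\sum_{j=0}^{n-b}(-1)^{i+j}\binom bi\binom{n-b}j\big[1-i(\theta_{b-1}-\theta_b)-\theta_b+\theta_{b+j}\big]^N.\tag{4.2}$$

The proof is given in Appendix A.

**Remark 2.** The gain in (4.1) can be large. Let $d=n$, fix $b\ge1$ and $0<\lambda<1$, and take $s=\lceil\lambda n\rceil$ with $n>b$. A group meets $T$ with probability at least $\lambda$, and then it separates $T$ from none of its supersets. Hence $S_b\ge(2^{n-b}-1)\lambda^N$, so $S_b<1$ requires
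$$N>\frac{n-b-1}{\log_2(1/\lambda)} .$$
On the other hand, $\theta_k-\theta_{k+1}\to\lambda(1-\lambda)^k>0$ for fixed $k\ge0$ as $n\to\infty$. The two-term bound therefore falls below any fixed positive level with $N=O(\log n)$ tests.

## Appendix A: Proof of Theorem 2

Call the $n$ sets obtained from $T$ by adding or deleting one item its *neighbours*. By assumption they all belong to $\mathcal T$.

Suppose that $T'\ne T$ gives the same results as $T$. If there is an item $a\in T'\setminus T$, then every group containing $a$ has result $1$, so $T\cup\{a\}$ also gives these results. Otherwise $T'\subseteq T\setminus\{a\}\subset T$ for some $a\in T$, and $T\setminus\{a\}$ gives these results by monotonicity. Thus $D_N$ separates $T$ if and only if it separates $T$ from every neighbour.

A group $X$ separates $T$ from $T\setminus\{a\}$ exactly when $X\cap T=\{a\}$, which has probability $\theta_{b-1}-\theta_b$. It separates $T$ from at least one of $j$ given larger neighbours exactly when it avoids $T$ and contains at least one of the $j$ added items. This has probability $\theta_b-\theta_{b+j}$.

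These events are mutually exclusive, because they prescribe different values of $X\cap T$. So the probability that $i$ given smaller neighbours and $j$ given larger neighbours all remain unseparated from $T$ is
$$\big[1-i(\theta_{b-1}-\theta_b)-\theta_b+\theta_{b+j}\big]^N .$$
Inclusion–exclusion gives (4.2), and the union bound gives the first inequality in (4.1). Its two terms are the terms of (3.1) with $(m,p)=(b-1,b-1)$ and $(m,p)=(b+1,b)$, the first being absent if $b=0$ and the second if $b=n$. All other terms of (3.1) are non-negative, which gives the second inequality. $\square$
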